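\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\s}{\mathbb S}
\newcommand{\F}{\mathscr F}
\newcommand{\Hc}{\mathscr H}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\title{Sampling in Gromov's distance with restricted features, and an Ajtai--Koml\'os--Tusn\'ady theorem for tame classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pestov proposed to rebuild the theory of intrinsic dimension of data by admitting only features from a class of limited capacity. We determine how fast a sample of size $N$ approaches its domain in the resulting Gromov distance (features being compared in $L^1$), in the worst case over all distributions. For every Borel family of $[0,1]$-valued features, the rate is given, within a factor $O(\log N)$, by the packing numbers of the \emph{dual} class. For a family definable in an o-minimal structure on a $k$-dimensional domain, with no continuity assumed, we prove the bounds $N^{-1/2}$ for $k=1$, $\sqrt{\log N/N}$ for $k=2$ and $N^{-1/k}$ for $k\geq3$, with constants depending on the family. All three are attained. In particular, two independent samples from any distribution in the plane admit a perfect matching for which the largest number of pairs separated by a line has expectation $O(\sqrt{N\log N})$. The planar bound does not follow from capacity estimates: we construct a class whose dual shatter function is quadratic, as for half-planes, but whose rate is $\log N/\sqrt N$.
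\end{abstract}

\section{Introduction}

It is commonly held that a random sample represents its domain well as long as both are observed through features of small capacity. For the mean values of features, this is the content of Vapnik--Chervonenkis theory. We will ask whether the same is true of the geometry of a dataset.

The question comes from Pestov's axiomatic approach to intrinsic dimension \cite{pestov}. There, a dimension function must be continuous with regard to Gromov's distance \cite{gromov}, and two datasets are close if they can be coupled so that every feature of either one nearly coincides with a feature of the other. Pestov took all $1$-Lipschitz functions as features. He proved a sampling theorem, observed that it becomes useless under high-dimensional noise, and concluded that the theory should be rewritten for classes $\F$ of limited capacity. Hanika, Schneider and Stumme \cite{HSS} have since defined the distance and the dimension functions for restricted classes of features. We know of no sampling theorem in terms of capacity to go with them.

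Uniform convergence of means does not supply the rate, because a \emph{single coupling} of the sample with the domain has to serve all the features. The theory of optimal matching does not supply it either, because the features need not be Lipschitz for any useful metric. We address four questions.

1. For which classes do samples converge to the domain, uniformly over all distributions?

2. Which measure of capacity determines the rate?

3. What is the exact rate for the usual classes, such as half-spaces, polynomial classifiers or neural networks, on a $k$-dimensional manifold?

4. What does high-dimensional noise cost?

The setting is described in Section \ref{s:setting}. Features take values in $[0,1]$ and are compared in $L^1$. For binary features, this gives the same distance as the usual definition.

Questions (1) and (2) are answered in Section \ref{s:general}. Uniform convergence holds exactly for the uniform Glivenko--Cantelli classes. The rate, however, is governed by the dual class, in which points and features exchange roles. Theorem \ref{th:general} gives upper and lower bounds that differ by a factor $O(\log N)$ at most. One consequence is that the required sample size can be doubly exponential in the VC dimension.

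Our main result, Theorem \ref{th:tame} in Section \ref{s:tame}, concerns question (3). Put
\begin{equation}\label{eq:rk}
r_1(N)=\frac1{\sqrt N},\qquad r_2(N)=\sqrt{\frac{\log N}N},\qquad r_k(N)=N^{-1/k}\quad(k\geq3).
\end{equation}
These are the classical rates of optimal matching in the cube $[0,1]^k$, the planar case being the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. We show that the rate is $O(r_k(N))$ for every tame (o-minimally definable) class on a $k$-dimensional domain and for every distribution. No metric and no continuity are involved, and the class affects only the constant. For half-planes, one obtains a matching of two random samples in which no line separates more than $O(\sqrt{N\log N})$ pairs, in expectation (Corollary \ref{c:matching}). Averaging over the lines gives back the upper bound of \cite{AKT}.

The difficulty lies in dimension two, where the general theorem gives only $\log N/\sqrt N$. In Section \ref{s:sharp} we show that this weaker bound is attained by a class whose dual shatter function is quadratic, and that the rates (\ref{eq:rk}) are attained by hemispheres.

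Section \ref{s:noise} contains an elementary supplement on question (4): noise adds only its mean effect on a single feature and the Rademacher average of the class. Earlier work is discussed in Section \ref{s:comparison}.

\section{Datasets with restricted features}\label{s:setting}

\subsection{Gromov's distance}

A \emph{dataset} is a triple $(\Omega,\F,\mu)$, where $\Omega$ is a standard Borel space, $\mu$ is a probability measure on it, and $\F$ is a non-empty class of functions $\Omega\to[0,1]$, the \emph{features}. We always assume that $\F$ is a \emph{Borel family}: $\F=\{f_\theta\}$, where $\theta$ runs over a standard Borel space and $f_\theta(x)$ is jointly Borel. Suprema over $\F$ are then universally measurable, and any other expectation is understood as an outer one. The class is \emph{binary} if its members take only the values $0$ and $1$.

The \emph{Gromov distance} $d_{conc}$ between $(\Omega,\F,\mu)$ and $(\Omega',\F',\mu')$ is the infimum of all $t$ for which there is a coupling $\pi$ of $\mu$ and $\mu'$ with the following property. For every $f\in\F$ there is a $g\in\F'$, and for every $g\in\F'$ there is an $f\in\F$, such that
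\[\int|f(x)-g(y)|\,d\pi(x,y)<t.\]

This is the definition of \cite{gromov,pestov,HSS} with two changes. We do not ask the features to generate a separable metric, so that classifiers are admitted. And we use the $L^1$ norm in place of the metric $\mathrm{me}_1$ of convergence in measure. The two agree on binary functions, while $\mathrm{me}_1(f,g)^2\leq\norm{f-g}_1\leq2\,\mathrm{me}_1(f,g)$ in general.

Let $\mu_N$ and $\mu_N'$ be the empirical measures of two independent i.i.d. samples of size $N\geq2$ from $\mu$. When $\Omega$ and $\F$ are fixed, we write $d_{conc}(\mu,\mu_N)$ for the distance between the domain and the sample. Our object of study is the \emph{sampling rate}
\[R_N(\F)=\sup_\mu\E\,d_{conc}(\mu,\mu_N).\]

\subsection{Simultaneous mass transportation}

Matching every feature with itself shows that $d_{conc}(\mu,\nu)$ is at most
\[d_{sim}(\mu,\nu)=\inf_\pi\sup_{f\in\F}\int|f(x)-f(y)|\,d\pi(x,y),\]
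where $\pi$ runs over the couplings of $\mu$ and $\nu$. We prove upper bounds for
\[T_N(\F)=\sup_\mu\E\,d_{sim}(\mu_N,\mu_N')\]
and lower bounds for $R_N(\F)$.

It is convenient to pass from couplings to flows. A \emph{flow} $\phi$ on a set $V$ assigns real numbers $\phi(e)$ to finitely many directed edges $e$, with tails $e^-\in V$ and heads $e^+\in V$. Parallel edges are allowed. The \emph{boundary} of $\phi$ and its \emph{load} on a function $f$ are
\[\partial\phi=\sum_e\phi(e)(\delta_{e^-}-\delta_{e^+}),\qquad
\ell_f(\phi)=\sum_e|\phi(e)|\,|f(e^-)-f(e^+)|.\]
Let $\nu$ be a finitely supported signed measure of total mass zero. A \emph{plan} for $\nu$ is a positive measure on $V\times V$ with marginals $\nu^+$ and $\nu^-$. We view it as a flow with boundary $\nu$.

\begin{lemma}\label{l:shortcut}
For every flow $\phi$ there is a plan $\pi$ for $\partial\phi$ such that $\ell_f(\pi)\leq\ell_f(\phi)$ for all $f\colon V\to\R$.
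\end{lemma}

\begin{proof}
Reverse the edges on which $\phi$ is negative. Decompose the resulting flow into cycles and into paths leading from the support of $(\partial\phi)^+$ to that of $(\partial\phi)^-$. Discard the cycles, and replace each path by one edge joining its ends. By the triangle inequality, no load increases.
\end{proof}

The formula
\[\norm\nu_\F=\inf\Big\{\sup_{f\in\F}\ell_f(\phi)\colon \partial\phi=\nu\Big\},\]
with $\phi$ running over flows on $\Omega$, defines a seminorm. By Lemma \ref{l:shortcut}, it depends only on the restriction of $\F$ to the support of $\nu$. Since common mass can be left in place, we also have $d_{sim}(\mu_N,\mu_N')=\norm{\mu_N-\mu_N'}_\F$. With $\e_i$ denoting independent random signs, put
\[A_n(\F)=\sup_{o,x_1,\ldots,x_n\in\Omega}\E\,\Big\Vert\sum_{i=1}^n\e_i(\delta_{x_i}-\delta_o)\Big\Vert_\F.\]

\begin{proposition}\label{p:sym}
One has
\[R_N(\F)\leq\sup_\mu\E\,d_{sim}(\mu,\mu_N)\leq T_N(\F)\leq 2A_N(\F)/N.\]
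Moreover, for every $\mu$ and $0<\eta<1$, with confidence $1-\eta$,
\[d_{conc}(\mu,\mu_N)\leq T_N(\F)+\sqrt{\log(1/\eta)/(2N)}.\]
\end{proposition}

\begin{proof}
Couplings of two samples $(X_i)$ and $(Y_i)$ are given by doubly stochastic matrices. Fix $(X_i)$. For each $(Y_i)$, choose the first nearly optimal matrix from an enumeration of the rational ones, and average the resulting couplings over $(Y_i)$. The average couples $\mu_N$ with $\mu$, so
\[d_{sim}(\mu,\mu_N)\leq\E_Y\,d_{sim}(\mu_N,\mu_N').\]
The right-hand side changes by at most $1/N$ when one $X_i$ is changed. The bounded differences inequality therefore gives the last statement. Finally, $\sum(\delta_{X_i}-\delta_{Y_i})$ has the same law as $\sum\e_i(\delta_{X_i}-\delta_o)-\sum\e_i(\delta_{Y_i}-\delta_o)$, whence $T_N\leq2A_N/N$.
\end{proof}

\section{Sampling and dual capacity}\label{s:general}

\subsection{A two-sided estimate}

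Every finitely supported probability measure $w$ on $\F$ defines a pseudometric on $\Omega$,
\[d_w(x,y)=\sum_fw(f)\,|f(x)-f(y)|.\]
For $j\geq2$, let
\[\rho_j=\sup_w\ \sup_{x_1,\ldots,x_j\in\Omega}\ \min_{i\neq i'}d_w(x_i,x_{i'}),\]
and put $\rho_1=\rho_2$. This sequence is non-increasing. It records the uniform $L^1$ packing numbers of the \emph{dual class}, which consists of the functions $f\mapsto f(x)$ on $\F$, $x\in\Omega$.

\begin{theorem}\label{th:general}
For every Borel family $\F$ of $[0,1]$-valued features and every $N\geq2$,
\[\frac1{13}\max_{2\leq j\leq N}\rho_j\sqrt{\frac jN}\ \leq\ R_N(\F)\ \leq\ T_N(\F)\ \leq\ \frac8{\sqrt N}\sum_{j=1}^N\frac{\rho_j}{\sqrt j}.\]
The last expression is at most $104(1+\log N)$ times the first.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $S(t)=\int_0^t\rho_{\lceil u\rceil}\,du$ and $G(t)=\sum_{l\geq0}2^lS(t/4^l)$. Both functions are concave and non-decreasing, and $G(t)=S(t)+2G(t/4)$. We prove by induction that $A_n\leq G(n)$, the case $n=0$ being trivial.

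Fix $o,x_1,\ldots,x_n$, and consider the matchings of $\{1,\ldots,n\}$ with $\lfloor n/2\rfloor$ pairs. Given $w$, repeatedly removing a $d_w$-closest pair produces a matching of $d_w$-length at most $\rho_2+\cdots+\rho_n$. There are finitely many matchings, so the minimax theorem yields a random matching $M$ with
\begin{equation}\label{eq:M}
\E_M\sum_{\{i,i'\}\in M}|f(x_i)-f(x_{i'})|\leq\rho_2+\cdots+\rho_n\quad\text{for all }f\in\F.
\end{equation}
Take $M$ independent of the signs. A pair $i<i'$ of $M$ contributes to $\nu=\sum\e_i(\delta_{x_i}-\delta_o)$ the amount
\[\e_{i'}(\delta_{x_{i'}}-\delta_{x_i})+(\e_i+\e_{i'})(\delta_{x_i}-\delta_o).\]
Let $\nu_M'$ be the sum of the first terms, together with the contribution of the unmatched index if there is one. Let $2\nu_M''$ be the sum of the second terms. Then $\nu=\E_M\nu_M'+2\E_M\nu_M''$. An edge to $o$ has load at most $\rho_1$, so (\ref{eq:M}) gives $\norm{\E_M\nu_M'}_\F\leq S(n)$ for every choice of signs.

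Only the pairs with equal signs contribute to $\nu_M''$. Their number $B$ satisfies $B<n$ and $\E B\leq n/4$. Given $M$ and the set of these pairs, their common signs are again independent and uniform. Hence
\[\E\norm\nu_\F\leq S(n)+2\,\E\,G(B)\leq S(n)+2G(n/4)=G(n),\]
which completes the induction. Now
\[G(N)\leq2\sqrt N\int_0^N\frac{\rho_{\lceil u\rceil}}{\sqrt u}\,du\leq4\sqrt N\sum_{j=1}^N\frac{\rho_j}{\sqrt j},\]
and Proposition \ref{p:sym} applies.

\emph{Lower bound.} Let $2\leq j\leq N$. Denote by $\mathrm{TV}$ the total variation distance between the uniform distribution on $j$ objects and its empirical version. A binomial variable with parameters $N$ and $1/j$ has variance $v\geq N/(2j)\geq1/2$, and fourth central moment at most $3v^2+v\leq5v^2$. By H\"older's inequality, its mean absolute deviation is at least $\sqrt{v/5}$. Thus
\begin{equation}\label{eq:TV}
\E\,\mathrm{TV}\geq\frac1{2\sqrt{10}}\sqrt{\frac jN}.
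\end{equation}

Let $\mu$ be uniform on $j$ points at pairwise $d_w$-distances at least $r>0$, and let $\pi$ witness $d_{conc}(\mu,\mu_N)<t$. For every $f$ in the support of $w$ choose a matching feature $g_f$, and put
\[D(x,y)=\sum_fw(f)\,|f(x)-g_f(y)|.\]
Then $\int D\,d\pi<t$. For each $y$, at most one of the $j$ points $x$ has $D(x,y)<r/2$. Therefore
\[\pi\{D<r/2\}\leq\sum_y\min\{\mu_N(y),1/j\}=1-\mathrm{TV},\]
and so $t\geq(r/2)\mathrm{TV}$. Use (\ref{eq:TV}) and let $r$ tend to $\rho_j$.

The final assertion follows from $\sum_{j\leq N}1/j\leq1+\log N$.
\end{proof}

\subsection{Consequences}

Recall that a finite set is \emph{$\gamma$-shattered} by a class if there are levels $t_x$ such that every pattern of inequalities $f(x)\geq t_x+\gamma$, $f(x)\leq t_x-\gamma$ on this set is realized by a member of the class. The uniform Glivenko--Cantelli classes are those whose $\gamma$-shattered sets have bounded size for each $\gamma>0$ \cite{ABCH}. We also use the Gilbert--Varshamov bound: $\{0,1\}^q$ contains at least $e^{q/8}$ words at pairwise Hamming distances at least $q/4$.

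\begin{corollary}
$R_N(\F)\to0$ if and only if $\F$ is a uniform Glivenko--Cantelli class.
\end{corollary}

\begin{proof}
By Theorem \ref{th:general}, $R_N\to0$ if and only if $\rho_j\to0$. This holds exactly when the dual class has $\gamma$-shattered sets of bounded size for each $\gamma$. Sufficiency is the entropy estimate of \cite{MV}, and necessity follows from the Gilbert--Varshamov bound.

The shattering condition is self-dual, by the argument of \cite{assouad}. A large $\gamma$-shattered set has a large subset which is $\gamma/2$-shattered at a common level. If $2^q$ points are shattered at a common level, index them by the words of length $q$. The $q$ features realizing the coordinates are then shattered by the dual class. The same argument works in the opposite direction.
\end{proof}

For a binary class, the \emph{dual shatter function} $\Pi^\ast(m)$ is the largest number of patterns $(f_1(x),\ldots,f_m(x))$, $x\in\Omega$, produced by $m$ features. Put $d^\ast=\limsup\log\Pi^\ast(m)/\log m$.

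\begin{corollary}\label{c:binary}
Let $\F$ be binary. If $\Pi^\ast(m)\leq C_0m^D$ for all $m\geq1$, then
\[T_N(\F)\leq C\cdot\begin{cases}N^{-1/2},&D<2,\\ N^{-1/2}\log N,&D=2,\\ N^{-1/D},&D>2,\end{cases}\]
where $C$ depends on $C_0$ and $D$ only. For every binary class with a non-constant member,
\[\limsup_{N\to\infty}\frac{\log R_N(\F)}{\log N}=-\frac1{\max\{2,d^\ast\}}.\]
\end{corollary}

\begin{proof}
We may assume $D>1$. Haussler's packing lemma \cite{haussler}, in the form of \cite[Lemma 5.14]{matousek}, says the following. If a set system has shatter function at most $C_0m^D$, then it has $O(r^{-D})$ members which pairwise differ on at least a fraction $r$ of the ground set. Apply it to the patterns of points on a list of features, with repetitions. This gives $\rho_j=O(j^{-1/D})$, and the upper bounds follow from Theorem \ref{th:general}.

Conversely, $\rho_2=1$, and $\rho_j\geq1/m$ for $j=\Pi^\ast(m)$. So $R_N\geq1/(13\sqrt N)$ always, and $R_N\geq1/(13m)$ for $N=\Pi^\ast(m)$.
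\end{proof}

The usual measures of capacity can thus be small while the sampling rate is poor.

\begin{example}
The coordinate functions on the Hamming cube of dimension $2^v$ form a class of VC dimension at most $v$. By the Gilbert--Varshamov bound, $R_N\geq1/52$ for all $2\leq N\leq\exp(2^v/8)$.
\end{example}

\begin{example}\label{ex:linear}
Let $\Omega$ be the unit ball of $\ell^2$, with the features $(1+\langle u,x\rangle)/2$, $\norm u\leq1$. The Rademacher averages of this class are $O(N^{-1/2})$, but $R_N=\Theta(1/\sqrt{\log N})$.

Indeed, $d_w(x,y)\leq\norm{\Sigma^{1/2}(x-y)}$, where $\Sigma=\sum w(u)\,u\otimes u$ has trace at most one. The ellipsoid $\Sigma^{1/2}\Omega$ has gaussian width at most one, so Sudakov's inequality \cite{LT} gives $\rho_j=O(1/\sqrt{\log j})$. The cubes $\{\pm q^{-1/2}\}^q$ with their coordinate features show that this order is exact. Now apply Theorem \ref{th:general}.
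\end{example}

\section{Tame features}\label{s:tame}

\subsection{Sweepable classes}

The only property of the plane that we need is that it can be swept by a line. Let $s\geq1$ be an integer. Call a binary class $\Hc$ \emph{$s$-sweepable} if there are a linear order on $\Omega$ and functions $\psi_h\colon\Omega\to[-\infty,\infty]$, $h\in\Hc$, such that:
\begin{itemize}
\item $h(x)=1$ if and only if $\psi_h(x)>0$;
\item for all $h,h'$, the truth value of $\psi_h(x)>\psi_{h'}(x)$ changes at most $s$ times as $x$ increases.
\end{itemize}
For instance, the half-planes $y>ax+b$ are $1$-sweepable, with $\psi=y-ax-b$ and the lexicographic order.

\begin{theorem}\label{th:sweep}
If $\Hc$ is $s$-sweepable, then $A_n(\Hc)\leq C\sqrt{n\log n}$ for all $n\geq2$, where $C$ depends on $s$ only.
\end{theorem}

Here is the idea. The features are drawn as wires, any two of which cross at most $s$ times. From every point we send a unit of mass along the wires, and we let it change wires only once at each dyadic scale. The mass spreads as fast as it would in the square lattice, so the flow has logarithmic energy, and this controls the mean loads. The scarcity of turns controls their fluctuations.

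\begin{proof}
Throughout, $C$ denotes constants depending on $s$ only. Fix the points $o,x_1,\ldots,x_n$, let $X$ be the set they form, and put $\nu_\e=\sum\e_i(\delta_{x_i}-\delta_o)$.

\emph{Step 1: reduction to an average over features.} No $s+2$ points are shattered by $\Hc$, because the two alternating patterns would force $s+1$ changes. Keep one feature for each trace on $X$. By Sauer's lemma, we now have $|\Hc|\leq(n+2)^{s+1}$. Put $q=2+\log|\Hc|\leq C\log n$, and let $\norm\cdot_q$ denote the $L^q$ norm with regard to the signs.

A \emph{rule} assigns to each sign vector $\e$ a plan $\pi_\e$ for $\nu_\e$. The rules form a compact convex set. We will show that for every probability measure $w$ on $\Hc$ with rational weights there is a rule with
\begin{equation}\label{eq:goal}
\sum_hw(h)\norm{\ell_h(\pi_\e)}_q\leq C\sqrt{n\log n}.
\end{equation}
The loads of plans are at most $n$, so the same then holds for all $w$. The left-hand side is linear in $w$, and is convex and continuous in the rule. By the minimax theorem, a single rule satisfies $\norm{\ell_h(\pi_\e)}_q\leq C\sqrt{n\log n}$ for all $h$. The theorem follows, since
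\[\E\max_h\ell_h(\pi_\e)\leq|\Hc|^{1/q}\max_h\norm{\ell_h(\pi_\e)}_q\quad\text{and}\quad|\Hc|^{1/q}\leq e.\]
To prove (\ref{eq:goal}), represent $w$ as the uniform measure on a list $h_1,\ldots,h_m$ with repetitions, where $m\geq n$. We call the indices $1,\ldots,m$ \emph{wires}.

\emph{Step 2: the wiring diagram.} For each $x\in X$, sort the wires $a$ by decreasing value of $\psi_{h_a}(x)$, breaking ties by the index. The set $U(x)=\{a\colon h_a(x)=1\}$ is an initial segment of this ordering. Run through $X$ in increasing order. Pass from each ordering to the next by adjacent transpositions, exchanging two wires once if their relative order differs, and never otherwise. In the resulting sequence of orderings, every two wires are exchanged at most $s$ times.

Each transposition is a vertex, called a \emph{crossing}, which lies on the two wires exchanged. Each wire also receives a last vertex, its \emph{terminal}. Join consecutive vertices of each wire by an edge, directed forward. There are at most $sm^2$ such \emph{wire edges}, and at most $sm$ of them lie on one wire.

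For a crossing $v$, let $U(v)$ be the set of wires which precede both exchanged wires at that moment. For the terminal $v$ of a wire, let $U(v)$ be the set of wires which precede it in the last ordering. Extend $h_a$ from $X$ to all the vertices as the indicator of the condition $a\in U(v)$, and write $\ell_a$ for the load on this extension. We say that $a$ \emph{separates} an edge if the extension takes different values at its ends.

Between two consecutive vertices of a wire, the set of wires preceding it does not change. At a crossing with $b$, the set $U(v)$ differs from this set at most by $b$. At the terminal, the two sets are equal. So a wire edge can be separated only by a wire met at one of its ends. Consequently:
\begin{enumerate}
\item[(a)] every wire edge is separated by at most two wires;
\item[(b)] a given $a$ separates at most $2s$ edges of any one wire.
\end{enumerate}

Attach each $x_i$ to the diagram as follows. In the ordering belonging to $x_i$, take the first wire outside $U(x_i)$, or the last wire if there is none. Let $v_i$ be the next vertex on this wire. The sets $U(x_i)$ and $U(v_i)$ differ by at most two elements. Let $I_i$ be the unit flow on an edge from $x_i$ to $v_i$.

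\emph{Step 3: spreading a unit of mass.} Fix $i$, and put $J=\lceil\log_2m\rceil$ and $L_j=12s\,2^j$. We define a random walk from $v_i$ in stages $j=0,\ldots,J$. It stops as soon as it reaches a terminal. For a crossing $v$, let $p_j(v)$ be the probability that stage $j$ begins at $v$. Let $P_j(a)$ be the sum of $p_j(v)$ over the crossings on the wire $a$, so that $\sum_aP_j(a)\leq2$.

At stage $j$, a walker standing at a crossing chooses the one of its two wires with the \emph{smaller} value of $P_j$, breaking ties by the index. If $j<J$, it moves forward along this wire by a number of edges drawn uniformly from $\{1,\ldots,L_j\}$. If $j=J$, it moves to the terminal, which takes at most $sm\leq L_J$ edges.

Let $Q_j(a)$ be the probability that the wire $a$ is chosen at stage $j$. We claim that
\begin{equation}\label{eq:spread}
p_j(v)\leq4^{-j},\qquad Q_j(a)\leq\sqrt{2s}\,2^{-j}\qquad(0\leq j\leq J).
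\end{equation}
The first inequality is trivial for $j=0$. Assume it for $j$. Clearly $Q_j(a)\leq P_j(a)$, so we may suppose $P_j(a)>0$. At most $2/P_j(a)$ wires $b$ have $P_j(b)\geq P_j(a)$, and each of them crosses $a$ at most $s$ times. Hence $Q_j(a)\leq2s\,4^{-j}/P_j(a)$. Multiplying the two bounds on $Q_j(a)$ gives the second inequality in (\ref{eq:spread}).

Next, let $j<J$. To finish stage $j$ at a given crossing $v$ of $a$ and $b$, the walker must choose one of these two wires and then draw one particular length. Therefore
\[p_{j+1}(v)\leq\frac{Q_j(a)+Q_j(b)}{L_j}\leq\frac{2\sqrt{2s}}{12s}\,4^{-j}\leq4^{-j-1},\]
and the claim is proved.

Let $\phi_i^j(e)$ be the probability that the wire edge $e$ is traversed at stage $j$. By construction and by (\ref{eq:spread}),
\begin{equation}\label{eq:norms}
\sum_e\phi_i^j(e)\leq C2^j,\qquad\max_e\phi_i^j(e)\leq C2^{-j}.
\end{equation}
A stage uses one wire only, so (b) and (a) give
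\begin{equation}\label{eq:loads}
\max_a\ell_a(\phi_i^j)\leq2s,\qquad\frac1m\sum_a\ell_a(\phi_i^j)\leq\frac{C2^j}m.
\end{equation}

It remains to collect the mass. Arrange the terminals in a chain according to the last ordering. The walker follows this chain to the terminal of the first wire, and then takes one further edge to $o$. Let $Z_i(e)\in[0,1]$ be the probabilities of traversing these new edges. Each $a$ separates at most one edge of the chain, and so at most two of the new edges.

The flow $I_i+\sum_j\phi_i^j+Z_i$ has boundary $\delta_{x_i}-\delta_o$.

\emph{Step 4: estimating the loads.} Let $j_0$ be the least integer with $2^{j_0}\geq m/\sqrt n$. Then $0\leq j_0\leq J$ and $J-j_0+1\leq C\log n$. Put
\[S_i=I_i+\sum_{j<j_0}\phi_i^j,\qquad W_i=\sum_{j=j_0}^J\phi_i^j,\]
and let $S=\sum\e_iS_i$, $W=\sum\e_iW_i$ and $Z=\sum\e_iZ_i$. The flow $S+W+Z$ has boundary $\nu_\e$. Lemma \ref{l:shortcut} turns it into a plan $\pi_\e$ on $X\times X$ with
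\[\ell_{h_a}(\pi_\e)\leq\ell_a(S)+\ell_a(W)+\ell_a(Z)\quad\text{for all }a.\]
We estimate the three terms separately.

The short stages need no cancellation. By (\ref{eq:loads}),
\[\frac1m\sum_a\norm{\ell_a(S)}_q\leq\sum_i\frac1m\sum_a\ell_a(S_i)\leq\frac{Cn2^{j_0}}m\leq C\sqrt n.\]

The load $\ell_a(Z)$ is a sum of at most two terms of the form $|\sum\e_ic_i|$ with $|c_i|\leq1$. By Khintchine's inequality, $\norm{\ell_a(Z)}_q\leq C\sqrt{qn}$.

For the long stages, (\ref{eq:norms}) gives the energy bound
\[\sum_eW_i(e)^2\leq2\sum_{j_0\leq j\leq j'\leq J}\ \sum_e\phi_i^j(e)\phi_i^{j'}(e)\leq C\sum_{j_0\leq j\leq j'\leq J}2^{j-j'}\leq C\log n.\]
Using (a), and then the Cauchy--Schwarz inequality over at most $sm^2$ edges, we obtain
\begin{equation}\label{eq:mean}
\frac1m\sum_a\E\,\ell_a(W)\leq\frac2m\sum_e\Big(\sum_iW_i(e)^2\Big)^{1/2}\leq C\sqrt{n\log n}.
\end{equation}
Reversing the sign $\e_i$ changes $\ell_a(W)$ by at most $2\ell_a(W_i)$. By the bounded differences inequality,
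\begin{equation}\label{eq:fluct}
\norm{\ell_a(W)}_q\leq\E\,\ell_a(W)+C\sqrt q\,\Big(\sum_i\ell_a(W_i)^2\Big)^{1/2}.
\end{equation}
Minkowski's inequality and both parts of (\ref{eq:loads}) show that, for every $i$,
\[\Big(\frac1m\sum_a\ell_a(W_i)^2\Big)^{1/2}\leq\sum_{j\leq J}\Big(\frac1m\sum_a\ell_a(\phi_i^j)^2\Big)^{1/2}\leq C\sum_{j\leq J}\sqrt{\frac{2^j}m}\leq C.\]
Hence the average over $a$ of the last term in (\ref{eq:fluct}) is at most $C\sqrt{qn}$. Together with (\ref{eq:mean}) and $q\leq C\log n$, this proves (\ref{eq:goal}).
\end{proof}

\subsection{The sampling theorem}

Call $\F=\{f_\theta\colon\theta\in\Theta\}$ \emph{tame} if the sets $\Omega\subseteq\R^d$ and $\Theta\subseteq\R^p$ and the map $(\theta,x)\mapsto f_\theta(x)$ are definable in one o-minimal expansion of the real field \cite{vdD}. Semi-algebraic families are tame. By \cite{DMM}, so are the $[0,1]$-valued neural networks of a fixed architecture, with threshold, piecewise linear or logistic units and arbitrary weights, restricted to a compact real analytic submanifold.

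\begin{theorem}\label{th:tame}
Let $\F$ be a tame class of $[0,1]$-valued features on a domain $\Omega$ of dimension $k\geq1$. There is a constant $C$, depending only on $\Omega$ and $\F$, such that for all $N\geq2$
\[R_N(\F)\leq T_N(\F)\leq C\,r_k(N).\]
\end{theorem}

\begin{proof}
Since $|f(x)-f(y)|=\int_0^1|\mathbf 1_{f(x)>t}-\mathbf 1_{f(y)>t}|\,dt$, it is enough to treat the indicators of the sets $\{f>t\}$, which form a tame binary class. By cell decomposition \cite[Ch.~3]{vdD}, $\Omega$ is a finite union of cells, each in definable bijection with an open cube of dimension at most $k$. So we may assume that $\Omega\subseteq\R^k$ and that $\F$ is a definable family of subsets of $\R^k$.

For such a family, $\Pi^\ast(m)=O(m^k)$ \cite{basu,ADHMS}. If $k\neq2$, Corollary \ref{c:binary} finishes the proof.

Let $k=2$. Apply cell decomposition to the total set of the family, with the parameters as the first coordinates. It shows that every member of $\F$ is a union of at most $t$ cells, with $t$ independent of the member. The cells have the form
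\[\{x\in I,\ a(x)<y<b(x)\}\quad\text{or}\quad\{x\in I,\ y=a(x)\},\]
where $I$ is a point or an interval, and the values $a\equiv-\infty$, $b\equiv+\infty$ are allowed in the first case. Extend $a$ and $b$ by $+\infty$ outside $I$. The two cells then become
\[\{y>a(x)\}\setminus\{y\geq b(x)\}\quad\text{and}\quad\{y\geq a(x)\}\setminus\{y>a(x)\}.\]

All these functions, together with their shifts by real constants, belong to one definable family $\mathscr B$ of functions $\R\to[-\infty,\infty]$. Let $\Hc$ consist of the sets $\{y>b(x)\}$, $b\in\mathscr B$. By o-minimality, the number of components of $\{x\colon b(x)<b'(x)\}$ is bounded uniformly in $b,b'\in\mathscr B$. Hence $\Hc$ is $s$-sweepable for some $s$, with $\psi=y-b(x)$ and the lexicographic order.

On a finite set of points, $\{y\geq b(x)\}$ coincides with $\{y>b(x)-\eta\}$ for a small $\eta>0$. So on any finite set, each $f\in\F$ is a Boolean combination of at most $2t$ members of $\Hc$. A pair of points separated by $f$ is separated by one of these members. Therefore $\norm\nu_\F\leq2t\norm\nu_\Hc$ for all $\nu$. It remains to apply Theorem \ref{th:sweep} and Proposition \ref{p:sym}.
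\end{proof}

\subsection{Perfect matchings}

Our couplings may split the mass of a sample point. For $k\geq2$ this can be avoided, by a variant of the merging procedure of Arora, Frieze and Kaplan \cite{AFK}. Below, every edge of a matching carries unit flow.

\begin{lemma}\label{l:round}
Let $\Hc$ be a finite binary class with $|\Hc|\geq2$, and let $x_1,\ldots,x_N$, $y_1,\ldots,y_N$ be points. Suppose a doubly stochastic matrix $P$ satisfies $\sum P_{ij}|h(x_i)-h(y_j)|\leq K$ for all $h\in\Hc$. Then some perfect matching of the $x_i$ with the $y_j$ has all its loads at most $2K+C\sqrt{N\log|\Hc|}$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $\lambda=\sqrt{N/\log|\Hc|}$. If $\lambda<1$, any matching will do. Otherwise, let $\lambda_b=\lceil\lambda2^{b/2}\rceil$. By Birkhoff's theorem, for some $B$ there are $2^B$ perfect matchings whose average load on every $h$ is at most $K+1$.

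For $b=B,\ldots,1$, we turn $2^b$ partial matchings into $2^{b-1}$. Group them in pairs. The union of a pair, as a multigraph, consists of paths and cycles. Deleting at most $4N/\lambda_b$ of its edges leaves vertex-disjoint pieces with at most $\lambda_b$ edges each. In each piece, keep the edges of one of the two matchings, chosen by an independent fair coin. The expected average size of the matchings decreases by at most $2N/\lambda_b$.

Suppose the average load on $h$ was $L$. The new average load is at most $L$ plus a Rademacher sum with one term for each piece. The coefficients are at most $2^{-b}\lambda_b$ in absolute value, and their absolute values add up to at most $L$. So their squares add up to at most $2^{-b}\lambda_bL$. Let $\Lambda_b$ be the expected maximum over $h$ of the average load when $2^b$ matchings remain. The subgaussian maximal inequality and Jensen's inequality give
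\[\Lambda_{b-1}\leq\Lambda_b+\sqrt{2^{1-b}\lambda_b\Lambda_b\log|\Hc|}\leq\Big(\sqrt{\Lambda_b}+\sqrt{2^{-b}\lambda_b\log|\Hc|}\Big)^2.\]
Summing a geometric series, we get $\Lambda_0\leq2(K+1)+C\lambda\log|\Hc|$. The final matching lacks at most $CN/\lambda$ edges in expectation. Complete it arbitrarily.
\end{proof}

\begin{corollary}\label{c:matching}
Let $\F$ be a tame binary class on a domain of dimension $k\geq2$. Let $X_1,\ldots,X_N,Y_1,\ldots,Y_N$ be independent, with an arbitrary common distribution. Then
\[\E\min_\sigma\max_{f\in\F}\sharp\{i\colon f(X_i)\neq f(Y_{\sigma(i)})\}\leq C\cdot\begin{cases}\sqrt{N\log N},&k=2,\\N^{1-1/k},&k\geq3,\end{cases}\]
where $\sigma$ runs over permutations and $C$ depends only on the domain and the class.
\end{corollary}

\begin{proof}
The class has finite VC dimension, and so has $N^{O(1)}$ traces on the $2N$ points. Combine Theorem \ref{th:tame} with Lemma \ref{l:round}.
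\end{proof}

Take half-planes and a distribution on the unit square. Averaging over horizontal and vertical lines bounds the total length of the matching by $O(\sqrt{N\log N})$. This is the upper bound of \cite{AKT}, in the form for general measures due to Talagrand \cite{talagrand}. The lower bound of \cite{AKT} shows, in turn, that Corollary \ref{c:matching} is sharp for half-planes.

\section{Sharpness}\label{s:sharp}

In the critical dimension, the lower bound of Theorem \ref{th:general} misses the logarithm. Lower bounds for mass transportation do not apply directly, because Gromov's distance may match a feature with a different one. We first remove this freedom.

Equip a binary class $\F$ with the pseudometric $\mu\{f\neq g\}$. Call the dataset $(\Omega,\F,\mu)$ \emph{rigid} if there is a constant $C_1$ with the following property. Whenever a map $H\colon\F\to\F$ changes all distances by at most $\eta>0$, there is a $\mu$-preserving Borel bijection $\tau$ of $\Omega$ such that $\F\circ\tau=\F$ and $\mu\{Hf\neq f\circ\tau\}\leq C_1\eta$ for all $f$.

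\begin{lemma}\label{l:rigid}
If $(\Omega,\F,\mu)$ is rigid and $\F$ has finite VC dimension, then
\[\E\,d_{sim}(\mu,\mu_N)\leq C\big(\E\,d_{conc}(\mu,\mu_N)+N^{-1/2}\big),\]
with $C$ independent of $N$.
\end{lemma}

\begin{proof}
Let $\Delta=\sup_{f,g}|\mu_N\{f\neq g\}-\mu\{f\neq g\}|$. The sets $\{f\neq g\}$ form a VC class, so $\E\Delta=O(N^{-1/2})$. Let $\pi$ witness $d_{conc}(\mu,\mu_N)<t$, and choose $Hf$ with $\pi\{f(x)\neq Hf(y)\}<t$. Then $H$ changes distances by at most $2t+\Delta$. For the corresponding $\tau$ and every $f$,
\[\pi\{f(x)\neq f(\tau y)\}\leq t+\mu_N\{Hf\neq f\circ\tau\}\leq t+\Delta+C_1(2t+\Delta).\]
The law of $(\tau^{-1}x,y)$ couples $\mu$ with $\mu_N$, and $f\circ\tau$ runs over all of $\F$. So the right-hand side bounds $d_{sim}(\mu,\mu_N)$.
\end{proof}

\begin{theorem}
For the class $\F$ of open hemispheres of $\s^k$, with $k\geq1$ fixed, one has $R_N(\F)=\Theta(r_k(N))$.
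\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{th:tame}. A uniformly random hemisphere separates two points with probability proportional to their geodesic distance. Hence $\rho_j\geq cj^{-1/k}$, and Theorem \ref{th:general} gives the lower bound for $k\neq2$.

Let $k=2$, and let $\mu$ be uniform. Identify hemispheres with their poles. The distance between two of them is proportional to the angle between the poles. If $H$ changes distances by at most $\eta$, then $\langle Hu,Hv\rangle=\langle u,v\rangle+O(\eta)$. By polar decomposition, the matrix with columns $He_1,He_2,He_3$ is within $O(\eta)$ of an orthogonal matrix $Q$. Taking $v=e_1,e_2,e_3$, we find $Hu=Qu+O(\eta)$ for all $u$. So the dataset is rigid.

Averaging over hemispheres shows that $d_{sim}(\mu,\mu_N)$ is at least a constant times the mass transportation distance on $\s^2$. There is a Lipschitz map carrying $\mu$ to the uniform measure on a square: fold the sphere onto a hemisphere, apply Lambert's equal-area projection, and then an area-preserving Lipschitz map of the disc onto a square. The lower bound of \cite{AKT} therefore gives $\E\,d_{sim}(\mu,\mu_N)\geq c\sqrt{\log N/N}$. Apply Lemma \ref{l:rigid}.
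\end{proof}

The next result shows that the dual shatter function alone cannot give Theorem \ref{th:tame}.

\begin{theorem}\label{th:tree}
There is a binary Borel family $\F$ with $\Pi^\ast(m)\leq16m^2$ and
\[R_N(\F)=\Theta\big(\log N/\sqrt N\big).\]
\end{theorem}

\begin{proof}
Let $K=\{0,1\}^{\mathbf N}$, and let $x\wedge p$ be the length of the common prefix of $x,p\in K$. Give $\Omega=K\times K$ the uniform measure $\mu$. For $i=1,2$ and $p\in K$, put $f_{i,p}(x_1,x_2)=1$ if $x_i\wedge p$ is finite and odd, and $0$ otherwise.

Fix $m$ sequences $p$ and a point $x\in K$. Those $p$ which maximize $x\wedge p$ form the trace of a cylinder on the $m$ sequences, and there are fewer than $2m$ non-empty traces. This trace and the parity of the maximum determine all the parities of $x\wedge p$, infinity being counted as even. So each coordinate gives at most $4m$ patterns, and $\Pi^\ast(m)\leq16m^2$. In particular, $\F$ has finite VC dimension. The upper bound on $R_N$ follows from Corollary \ref{c:binary}.

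For fixed $p$ and uniform $x$, the length $x\wedge p$ is odd with probability $1/3$. It follows that
\begin{equation}\label{eq:tree}
\mu\{f_{i,p}\neq f_{i,q}\}=\tfrac23\,2^{-(p\wedge q)},\qquad\mu\{f_{1,p}\neq f_{2,q}\}=\tfrac49.
\end{equation}

We check rigidity with $C_1=18$. If $\eta\geq1/18$, take $\tau$ to be the identity. Otherwise, let $J\geq1$ be the largest integer with $2^{-J}>9\eta$. The values $4/9$ and $\frac232^{-j}$, $j<J$, are each more than $\eta$ away from all other possible distances. So a pair of features is at one of these distances if and only if its image under $H$ is at the same distance. Thus $H$ induces a distance-preserving permutation of the cylinders of depth $J$ in the two copies of $K$. It consists of two automorphisms of the binary tree of depth $J$, possibly followed by an exchange of the trees. Extend these to the infinite trees. The resulting map of $\F$ has the form $f\mapsto f\circ\tau$, with $\tau$ a $\mu$-preserving bijection, and is within $2^{-J}\leq18\eta$ of $H$.

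Let $\mathcal P_j$ be the partition of $\Omega$ into $4^j$ products of cylinders of depth $j$. By the first formula of (\ref{eq:tree}) and the symmetry of $\wedge$, a uniformly random feature separates $x$ from $y$ with probability
\[\tfrac13\big(2^{-(x_1\wedge y_1)}+2^{-(x_2\wedge y_2)}\big)\geq\tfrac13\sum_{j\geq1}2^{-j}\,\mathbf 1\{\mathcal P_j\text{ separates }x\text{ from }y\}.\]
Hence $d_{sim}(\mu,\mu_N)\geq\frac13\sum_j2^{-j}\mathrm{TV}_j$, where $\mathrm{TV}_j$ is the total variation distance between $\mu$ and $\mu_N$ on $\mathcal P_j$. By (\ref{eq:TV}), every $j$ with $4^j\leq N$ contributes at least $c/\sqrt N$ in expectation. Lemma \ref{l:rigid} completes the proof.
\end{proof}

\section{High-dimensional noise}\label{s:noise}

Suppose that $\mu$ is carried by a Borel subset $M$ of an ambient space $\Omega$, and that we observe corrupted points. The dual capacity of $\F$ on $\Omega$ may be very large. It matters only on $M$, while on $\Omega$ the ordinary Rademacher average
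\[\mathrm{Rad}_N(\F)=\sup_{z_1,\ldots,z_N\in\Omega}\E\sup_{f\in\F}\frac1N\sum_i\e_if(z_i)\]
is enough.

\begin{proposition}
Let $(X_i,Y_i)$, $i\leq N$, be independent copies of a pair $(X,Y)$ with $X\sim\mu$. Let $\tilde\mu_N$ be the empirical measure of the $Y_i$. Then
\[\E\,d_{conc}(\mu,\tilde\mu_N)\leq T_N(\F|_M)+\sup_{f\in\F}\E|f(Y)-f(X)|+4\,\mathrm{Rad}_N(\F).\]
\end{proposition}

\begin{proof}
Couple $\mu$ with the clean sample, as in Proposition \ref{p:sym}, and then move each $X_i$ to $Y_i$. This increases $d_{sim}$ by at most $\sup_f\frac1N\sum_i|f(Y_i)-f(X_i)|$. By symmetrization and the contraction principle \cite{LT}, the expectation of this supremum is at most the sum of the last two terms.
\end{proof}

\begin{example}
Let $M\subseteq\R^d$ be semi-algebraic of dimension $k\geq1$, and let $Y-X$ be independent centred gaussian noise with covariance $\sigma^2I/d$. Take any Borel family of half-spaces such that, for all $t>0$, the $t$-neighbourhood of each boundary has $\mu$-measure at most $At$. Then
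\[\E\,d_{conc}(\mu,\tilde\mu_N)\leq C_M\,r_k(N)+A\sigma/\sqrt d+C\sqrt{d/N},\]
where $C_M$ depends on $M$ and $C$ is absolute. The last term is small as soon as $N$ is a large multiple of $d$. For the class of all Lipschitz features, the sampling theorem of \cite{pestov} calls for a sample exponential in $d$.
\end{example}

\section{Comparison to other approaches}\label{s:comparison}

\subsection{Optimal matching for one metric}

For a single metric, upper bounds of the type in Theorem \ref{th:general} go back to Dudley \cite{dudley}; see \cite{WB} for two-sided versions. They rest on nested partitions into small cells. Pestov's sampling theorem \cite{pestov} likewise uses the covering numbers of one metric. In our setting, one coupling must be good for all the pseudometrics $d_w$ at once, and the worst $w$ depends on the sample.

The sharp planar bound was proved in \cite{AKT,talagrand}. The idea behind (\ref{eq:mean}), which is to superpose linear flows and to bound their cost by their energy, comes from the analytic proofs \cite{AST,BL}. Those proofs use the Laplacian of the domain. The wiring diagram takes its place here. Building flows of small energy from random paths is a standard device for electrical networks \cite{LP}. The walk of Step 3, and the use of its few turns to control all the features together, appear to be new.

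\subsection{Some other approaches}

$\bullet$ \emph{Matchings with low crossing number.} If $\Pi^\ast(m)=O(m^D)$ with $D>1$, then any $2N$ points can be paired so that every feature separates $O(N^{1-1/D})$ pairs \cite{CW,haussler}; see \cite{CM} for recent algorithms. Inequality (\ref{eq:M}) is a fractional form of this theorem, in the spirit of \cite{harpeled}. In discrepancy theory, one first chooses the matching, then colours its pairs, and iterates \cite{MWW}. Here the colouring is given in advance, and every pair must be bichromatic. For random colourings, our results show that this requirement costs a constant factor if $D>2$, a factor $\sqrt{\log N}$ for half-planes, and as much as $\log N$ for other classes with $D=2$.

$\bullet$ \emph{Simplicial partitions} \cite{partition} would be a natural substitute for Dudley's cells in the case of half-spaces. Comparable partitions need not exist for general VC classes \cite{AHW}. In the plane, summing over their levels would cost a full logarithm.

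$\bullet$ \emph{Regularity lemmas} for bounded VC dimension \cite{LS} approximate a binary table in $L^1$ by a small one. The error is averaged over the features, whereas Gromov's distance takes the worst feature.

$\bullet$ The \emph{subspace robust Wasserstein distance} \cite{PC} is the quadratic analogue of $d_{sim}$ for linear features. Its sampling rate in a Hilbert ball, which corresponds to Example \ref{ex:linear}, was studied in \cite{vasan}.

\section{Discussion}

The programme of \cite{pestov} succeeds, as far as distribution-free sampling is concerned, precisely for the uniform Glivenko--Cantelli classes. For these, Proposition \ref{p:sym} shows that every dimension function continuous in Gromov's distance is consistently estimated by its value on a sample. The number of points needed to recover the dataset itself is determined by the dual class. For tame features on a $k$-dimensional domain, the rate is no worse than the classical one for a $k$-dimensional cube.

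Three limitations remain. First, for general classes near the critical exponent, the two sides of Theorem \ref{th:general} differ by a logarithm. Section \ref{s:sharp} shows that the order of growth of the dual packing numbers cannot settle the matter, and we do not know which finer invariant does. Second, the constant in Theorem \ref{th:tame} depends on the class, and we have not estimated it in terms of, say, the size of a network. Third, for features that are not binary, our lower bounds concern the $L^1$ version of the distance, and the rates for $\mathrm{me}_1$ may be different.

\end{document}
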